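# Cramér–Wold criteria for multivariate subordinators and time-changed Lévy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a multivariate process must be a Lévy process, given that every linear combination of its components is one. For processes with an exponential moment and no Gaussian part, whose jumps lie in a prescribed set $K$, we find a necessary and sufficient condition on $K$: for no $n$ may it carry a nonzero solution of $\sum_{|\alpha|=n}\partial^\alpha f_\alpha=0$ in finite measures with an exponential moment. A compact planar set satisfies this condition if it has empty interior and connected complement, and a compact planar set of finite length satisfies it only then. For compound Poisson processes with bounded jumps we also characterize the individual Lévy measures. For Brownian motions run by Clayton-dependent clocks with positive continuous Lévy densities, and for any given $m$, we construct a non-Lévy model with the same law of every portfolio process and the same joint laws at any $m$ times.

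**Contents.** 1. Introduction. 2. Balanced fields. 3. Projections of Lévy processes. 4. Spurious Lévy processes. 5. Criteria for the Lévy property. 6. Application to time-changed models.

## 1. Introduction

The law of a random vector $\xi$ is fixed by the laws of its projections $u\cdot\xi$. This is the theorem of Cramér and Wold (1936). For a bounded planar vector, any infinite set of directions is enough, see Rényi (1952).

For a process $Y$ the situation is different, because the law of the process $u\cdot Y$ only describes vectors
$$\bigl(u\cdot Y(s_1),\dots,u\cdot Y(s_k)\bigr)$$
with the same $u$ at all times. Suppose that each $u\cdot Y$ is a Lévy process in its own filtration. Must $Y$ be a Lévy process?

The question arises in the model of Panov and Sirotkin (2015),
$$X(s)=\bigl(W_1(T_1(s)),\,W_2(T_2(s))\bigr), \tag{1}$$
which uses the multivariate subordination of Barndorff-Nielsen, Pedersen and Sato (2001). Their theorems assume that the clock $T=(T_1,T_2)$ is a two-dimensional subordinator. In their Section 4 they point out the lack of a general criterion for a pair of subordinators to have this property. A portfolio $u\cdot X$ sees only the clock $u_1^2T_1+u_2^2T_2$. It is therefore natural to weaken their hypothesis and ask only that nonnegative combinations of $T_1$ and $T_2$ be subordinators.

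The closest earlier results that we know are two counterexamples. Jacod (1975) constructed dependent Poisson processes whose sum is Poisson, which concerns three directions. Hardin (1985) constructed a non-Brownian Gaussian process all of whose projections are Brownian. Berger and Lindner (2020) treat a related fixed-time problem, the detection of infinite divisibility on $\mathbb Z^d$ by projections. Buchmann and Lu (2020) study when subordination preserves the Lévy property, with a clock already known to be a subordinator. We know of no earlier characterization for the question above.

The aim of this paper is to determine how far the hypothesis can be weakened in this way. Consider processes with an exponential moment and no Gaussian part, whose jumps lie in a set $K$. Theorem 5.1 gives the exact condition on $K$ under which Lévy projections imply the Lévy property. In the plane, the condition holds for every Jordan arc and every Cantor set, even one of positive area. It fails for every rectifiable Jordan curve.

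Theorem 5.2 treats a single Lévy process. It is an equivalence when the Lévy measure is finite with bounded support, and gives separate necessary and sufficient conditions otherwise. Our counterexamples need no moment assumption, whereas our positive results need an exponential moment.

Section 2 introduces the measures that appear in the criterion, and Section 3 collects facts about projections. The counterexamples are built in Section 4 and the criteria are proved in Section 5. Section 6 returns to the model (1).

## 2. Balanced fields

Throughout, $d\ge2$ and $\pi_u(x)=u\cdot x$. A measure $\lambda$ on $\mathbb R^d$ *has an exponential moment* if $\int_{|x|>1}e^{c|x|}\lambda(dx)<\infty$ for some $c>0$. Length means one-dimensional Hausdorff measure.

**Definition 2.1.** A *field of order* $n\ge0$ is a family $f=(f_\alpha)_{|\alpha|=n}$ of finite signed measures on $\mathbb R^d$, indexed by multi-indices, with no mass at the origin. We write
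$$f[u]=\sum_{|\alpha|=n}u^\alpha f_\alpha,\qquad |f|=\sum_{|\alpha|=n}|f_\alpha|.$$
The field is *balanced* if, in the sense of distributions,
$$\sum_{|\alpha|=n}\partial^\alpha f_\alpha=0. \tag{2}$$
A set $K$ *carries* $f$ if $|f|(\mathbb R^d\setminus K)=0$. A measure $\nu$ *dominates* $f$ if $|f|\le C\nu$ for some constant $C$. Moments and absolute continuity of $f$ refer to $|f|$.

A balanced field of order zero vanishes. Balanced fields of order one are divergence-free vector measures. In the plane, any compactly supported function $\varphi$ of bounded variation gives one:
$$f=(\partial_2\varphi,\,-\partial_1\varphi). \tag{3}$$

**Lemma 2.2.** *A field $f$ is balanced if and only if, for every $u$, the image of $f[u]$ under $\pi_u$ is zero. If $f$ has an exponential moment, this is equivalent to*
$$\int (u\cdot x)^p\,f[u](dx)=0\qquad\text{for all }u\in\mathbb R^d,\ p=0,1,2,\dots \tag{4}$$

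*Proof.* The Fourier transform of (2) says that $\int e^{i\xi\cdot x}f[\xi](dx)=0$ for all $\xi$. Put $\xi=tu$ and divide by $t^n$. The result is the Fourier transform of the image of $f[u]$, evaluated at $t$. With an exponential moment this transform is analytic in a strip, so it vanishes exactly when all moments vanish. ∎

**Proposition 2.3.** *None of the following sets carries a nonzero balanced field:*

1. *a Borel set of length zero;*
2. *a finite union of rays starting at the origin;*
3. *a compact subset of $\mathbb R^2$ with empty interior and connected complement.*

*Proof.* Let $f$ be a balanced field carried by the set $K$ in question.

1\. We use the almost-everywhere injectivity argument familiar from Barański, Gutman and Śpiewak (2020). By inner regularity we may take $K$ to be $\sigma$-compact. Then so is
$$E=\{(x,u)\in K\times S^{d-1}:\ u\cdot(y-x)=0\text{ for some }y\in K\setminus\{x\}\}.$$
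Fix $x$. A set of diameter $r$ at distance at least $\delta$ from $x$ meets $x+u^\perp$ only for a set of $u$ of spherical measure $O(r/\delta)$. Since $K$ has length zero, the section of $E$ at $x$ is null.

By Fubini's theorem, for almost every $u$ the map $\pi_u$ is injective on a Borel set of full $|f|$-measure. Injective Borel maps send Borel sets to Borel sets, so Lemma 2.2 gives $f[u]=0$ for these $u$. Hence $f=0$.

2\. Equation (2) keeps its form under linear changes of coordinates, so let one of the rays be the positive $x_1$-axis. Near this open ray, $f_\alpha=g_\alpha\otimes\delta_0$, where $\delta_0$ acts on the other coordinates. Writing $\alpha=(\alpha_1,\alpha')$, we get
$$\sum_{|\alpha|=n}g_\alpha^{(\alpha_1)}\otimes\partial^{\alpha'}\delta_0=0.$$
The derivatives of $\delta_0$ are linearly independent, and $\alpha'$ determines $\alpha$. Thus every $g_\alpha$ has a polynomial density on $(0,\infty)$. Its total variation is finite, so it vanishes.

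3\. The left side of (4) is a polynomial in $u$. Therefore (4) also holds for the complex vector $u=(1,z)$ with $z\notin\mathbb R$. For this $u$, the map $\pi_u$ is a homeomorphism of $\mathbb R^2$ onto $\mathbb C$.

Lavrentiev's theorem states that, on a compact subset of $\mathbb C$ with empty interior and connected complement, every continuous function is a uniform limit of holomorphic polynomials (a special case of Rudin (1987), Theorem 20.5). Applied to $\pi_u(K)$, it gives $f[(1,z)]=0$. This holds for all nonreal $z$, so $f=0$. ∎

On a closed curve, balanced fields of all orders can be described. We write $\asymp$ for two-sided bounds with positive constants.

**Proposition 2.4.** *Let $\Gamma\subset\mathbb R^2$ be a rectifiable Jordan curve with arc length $\ell$. For any $m\ge0$ and $a_1,\dots,a_m\in\Gamma$, not necessarily distinct, there is a balanced field of order $m+1$ with*
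$$|f|(dx)\asymp\prod_{j=1}^m|x-a_j|\;\ell(dx). \tag{5}$$
*Conversely, every nonzero balanced field of order $n$ carried by $\Gamma$ satisfies (5) for some $m\le n-1$ and some $a_j\in\Gamma$.*

*Proof.* Let $\mathbf t(x)$ be the positively oriented unit tangent. For a nonzero homogeneous polynomial $P(u_1,u_2,y)$ of degree $n-1$, put
$$f[u](dx)=P(u,u\cdot x)\,\bigl(u\cdot\mathbf t(x)\bigr)\,\ell(dx). \tag{6}$$
This field is balanced by Lemma 2.2, because $\oint_\Gamma h(u\cdot x)\,d(u\cdot x)=0$ for every continuous $h$.

Factor $P=Q\prod_{j=1}^m(y-u\cdot a_j)$, where $a_j\in\Gamma$ and $Q$ has no further factor of this kind. For each $x\in\Gamma$, the polynomial $u\mapsto Q(u,u\cdot x)$ is then nonzero. By compactness, its norm is bounded above and away from zero on $\Gamma$. For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. This proves (5) for the field (6), and $Q=1$ gives the first assertion.

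It remains to show that every nonzero balanced field on $\Gamma$ has the form (6). The first two steps below are classical facts of tensor tomography, see Sharafutdinov (1994). We include their short proofs.

*A potential.* Write $f_j=f_{(n-j,j)}$. We claim that there are compactly supported distributions $v_0,\dots,v_{n-1}$ with
$$f_j=\partial_2v_j-\partial_1v_{j-1},\qquad v_{-1}=v_n=0.$$
We argue by induction on $n$, for all compactly supported distributions satisfying (2). The case $n=0$ is trivial. For $n\ge1$, integrating (2) in $x_2$ gives $\partial_1^n\int f_0\,dx_2=0$. Hence $\int f_0\,dx_2=0$, and $f_0=\partial_2v_0$ with $v_0$ compactly supported. The operator $\partial_2$ is injective on compactly supported distributions. Cancelling it in (2), we see that $(f_1+\partial_1v_0,f_2,\dots,f_n)$ satisfies (2) of order $n-1$. This proves the claim. With $v[u]=\sum_jv_ju_1^{n-1-j}u_2^j$ we obtain
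$$f[u]=(u_1\partial_2-u_2\partial_1)\,v[u]. \tag{7}$$

*The potential off $\Gamma$.* For nonreal $z$, equation (7) says that $v[(1,z)]$ is holomorphic in $x_1+zx_2$ off $\Gamma$. Thus all $v_j$ are real analytic there. In the Taylor expansion at a point, with increment $h$, the part of degree $p$ is $b_p(z)(h_1+zh_2)^p$. The coefficients of $h_1^p$ and $h_2^p$ show that both $b_p(z)$ and $z^pb_p(z)$ are polynomials of degree at most $n-1$.

It follows that on each component of $\mathbb R^2\setminus\Gamma$ we have $v[u](x)=P(u,u\cdot x)$, with $P$ homogeneous of degree $n-1$. On the unbounded component $P=0$.

*The potential on $\Gamma$.* By (7) and compactness of the support, $v[u]$ is the convolution of $f[u]$ with $\int_0^\infty\delta_{t(-u_2,u_1)}\,dt$ for $u\neq0$. It is therefore a measure. It does not charge $\Gamma$ unless some line orthogonal to $u$ meets $\Gamma$ in positive length. There are only countably many such lines, so no $v_j$ charges $\Gamma$.

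Consequently $v[u]=1_\Omega(x)P(u,u\cdot x)\,dx$, where $\Omega$ is the interior of $\Gamma$. Green's formula turns (7) into (6). ∎

## 3. Projections of Lévy processes

All processes are càdlàg and start at zero. The symbol $\overset{\mathcal L}{=}$ between processes means equality of their laws on path space. For a Lévy process $X$, we denote the Gaussian covariance by $A$ and the Lévy measure by $\nu$. Recall that $\nu$ has an exponential moment if and only if $X(s)$ has one, for some or all $s>0$ (Sato (1999), Theorem 25.3).

**Definition 3.1.** A process $Y$ *has the projections of* $X$ if $u\cdot Y\overset{\mathcal L}{=}u\cdot X$ for every $u\in\mathbb R^d$. The Lévy process $X$ is *determined by its projections* if this implies $Y\overset{\mathcal L}{=}X$.

If $Y$ has the projections of $X$, then $Y(1)$ and $X(1)$ have the same law. Hence $Y\overset{\mathcal L}{=}X$ exactly when $Y$ is a Lévy process.

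Call $D\subset\mathbb R^d$ *rich* if no nonzero homogeneous polynomial vanishes on it. In the plane, this means that $D$ contains infinitely many pairwise non-parallel vectors.

**Lemma 3.2.** *Let $D$ be rich. Suppose that $Y(1)$ has an exponential moment and that $u\cdot Y$ is a Lévy process for all $u\in D$. Then $Y$ has the projections of a Lévy process.*

*Proof.* Since $D$ contains a basis, every $Y(s)$ has an exponential moment. Let $\widetilde Y$ be an independent copy of $Y$. The moments of $u\cdot Y(s+t)$ and of $u\cdot(Y(s)+\widetilde Y(t))$ are homogeneous polynomials in $u$ that agree on $D$, and hence everywhere. So the laws of $Y(s)$ form a convolution semigroup. Let $X$ be the corresponding Lévy process.

For $u\in D$ we have $u\cdot Y\overset{\mathcal L}{=}u\cdot X$. Therefore
$$\mathbb E\prod_j u\cdot Y(s_j)=\mathbb E\prod_ju\cdot X(s_j)$$
holds on $D$, and so for all $u$. These moments determine the finite-dimensional laws of the projections. ∎

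Let $N_Y$ be the jump measure of $Y$, that is, the point process of the pairs $(s,\Delta Y(s))$ with $\Delta Y(s)\neq0$.

**Lemma 3.3.** *If $Y$ has the projections of $X$ and $\int|x|^2\nu(dx)<\infty$, then $N_Y$ has intensity $ds\,\nu(dx)$.*

*Proof.* For a bounded interval $I$, the measures $\mathbb EN_Y(I\times\cdot)$ and $|I|\nu$ have the same image on $\mathbb R\setminus\{0\}$ under every $\pi_u$. Thus both integrate $|x|^2$, and they give the same integral to $e^{iu\cdot x}-1-iu\cdot x$ for all $u$. They coincide by uniqueness in the Lévy–Khintchine formula. ∎

We shall also use a cancellation rule. If $X_0$ is a Lévy process independent of $Z$ and $Z'$, then
$$X_0+Z\overset{\mathcal L}{=}X_0+Z'\quad\text{implies}\quad Z\overset{\mathcal L}{=}Z', \tag{8}$$
because the finite-dimensional characteristic functions of $X_0$ have no zeros.

Finally, we recall a version of Hardin's example. Expand two Brownian motions $B_1,B_2$ in the Schauder basis, with coefficients $\xi_{1,k}$ and $\xi_{2,k}$. Keep all coefficients independent, except that $\xi_{2,1}=\xi_{1,2}$ and $\xi_{2,2}=-\xi_{1,1}$. The coefficients of $u_1B_1+u_2B_2$ are still independent $N(0,|u|^2)$ variables, but $(B_1,B_2)$ is not a planar Brownian motion. Together with (8), this shows that a Lévy process with $\operatorname{rank}A\ge2$ is never determined by its projections.

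## 4. Spurious Lévy processes

We now place the dependence in the jump sizes. Signs attached to the jump times will also hide it from any prescribed number of observations. Examples with the latter property are known for the Poisson process (Szász, 1970) and for Brownian motion (Föllmer, Wu and Yor, 2000).

**Theorem 4.1.** *Let $X$ be a Lévy process and $D\subset\mathbb R^d$. Let $\lambda\le\nu$ be a finite measure. Let $G$ be a bounded Borel function on $(\mathbb R^d)^r$ such that $G\lambda^{\otimes r}\ne0$, while for each $u\in D$ its image under*
$$(x_1,\dots,x_r)\mapsto(u\cdot x_1,\dots,u\cdot x_r)$$
*is zero. Then for every $m\ge1$ there is a process $Y$ such that:*

1. *$u\cdot Y\overset{\mathcal L}{=}u\cdot X$ for all $u\in D$;*
2. *$(Y(s_1),\dots,Y(s_m))$ and $(X(s_1),\dots,X(s_m))$ have the same law for all $s_1,\dots,s_m$;*
3. *$Y(t+\cdot)-Y(t)\overset{\mathcal L}{=}Y$ for all $t\ge0$;*
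4. *$Y$ is not a Lévy process.*

*The jumps of $Y$ lie almost surely in any given Borel set of full $\nu$-measure. If $X$ is a subordinator, the components of $Y$ are nondecreasing.*

*Proof.* After rescaling $G$ and adding dummy variables, we may assume that $|G|\le1$ and $r\ge m+2$. Write $X=X_0+Z$, where $Z$ is compound Poisson with Lévy measure $\lambda$ and $X_0$ is an independent Lévy process.

Divide $(t,t+1]$ into $r$ equal cells with midpoints $c_1,\dots,c_r$. If a path has exactly one jump in each cell, at time $\tau_j$ and of size $x_j$, put
$$\Phi_t=G(x_1,\dots,x_r)\prod_{j=1}^r\operatorname{sgn}(\tau_j-c_j).$$
Otherwise put $\Phi_t=0$.

Given that $Z$ has one jump in each cell, the jump times are independent and uniform in their cells. They are also independent of the sizes, which are i.i.d. with law proportional to $\lambda$. Hence $\mathbb E\Phi_0(Z)^2>0$, and
$$\mathbb E[\Phi_0(Z)\mid u\cdot Z]=0,\qquad \mathbb E[\Phi_0(Z)\mid Z(t_0),\dots,Z(t_m),Z(1)]=0 \tag{9}$$
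for $u\in D$ and $t_0,\dots,t_m\in[0,1]$. The first identity follows from the assumption on $G$. For the second, some cell has no $t_i$ in its interior. Reflecting the jump time in that cell changes the sign of $\Phi_0$ and leaves the observed values unchanged.

Construct $Z^\circ$ by concatenating independent pieces of duration one, each with density $1+\Phi_0$ relative to the law of $Z$ on $[0,1]$. By (9), $Z^\circ$ has the same projections as $Z$ for $u\in D$, and the same joint laws at any $m+1$ times. Take $U$ uniform on $[0,1]$, with $U$, $Z^\circ$ and $X_0$ independent, and set
$$Z'(s)=Z^\circ(U+s)-Z^\circ(U),\qquad Y=X_0+Z'.$$
Properties 1–3 and the last two assertions follow from the construction.

To prove property 4, let $c(t)=\mathbb E\Phi_t(Z^\circ)$. This function has period one, and $c(0)=\mathbb E\Phi_0(Z)^2>0$. It is right-continuous at zero, since almost surely no jump falls at an endpoint or midpoint of a cell. For $t\in[0,1]$, the variables $\Phi_t(Z^\circ)$ and $\Phi_{t+2}(Z^\circ)$ depend on different pieces. Therefore
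$$\mathbb E\,\Phi_0(Z')\Phi_2(Z')=\int_0^1c(t)^2\,dt>0.$$
The same expectation for $Z$ is zero. By (8), $Y$ and $X$ have different laws. Since $Y(1)$ and $X(1)$ have the same law, $Y$ is not a Lévy process. ∎

**Corollary 4.2.** *If $\nu$ dominates a nonzero balanced field $f$, then the conclusions of Theorem 4.1 hold with $D=\mathbb R^d$.*

*Proof.* Rescale $f$ so that $\lambda=|f|\le\nu$. Let $\varphi_1,\dots,\varphi_r$ be a basis of the subspace of $L^\infty(\lambda)$ spanned by the densities of the $f_\alpha$. Put
$$G(x_1,\dots,x_r)=\det\bigl(\varphi_i(x_j)\bigr)_{i,j\le r}.$$
The integral of $G^2$ is $r!$ times the Gram determinant of the basis, so it is positive.

Suppose that $f[u]\neq0$. A change of basis only multiplies $G$ by a nonzero constant, so we may take $\varphi_1$ to be the density of $f[u]$. Every term of the determinant then contains a factor with zero image under $\pi_u$, by Lemma 2.2. Thus the image of $G\lambda^{\otimes r}$ vanishes. Such $u$ are dense, and continuity of the Fourier transform extends the conclusion to all $u$. ∎

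## 5. Criteria for the Lévy property

Our main result is that, under an exponential moment, a set of jumps admits a counterexample only if it carries a nonzero balanced field.

**Theorem 5.1.** *Let $K\subset\mathbb R^d$ be a Borel set and let $D$ be rich. The following are equivalent.*

1. *Every process $Y$ with the following three properties is a Lévy process: its jumps lie in $K$; $Y(1)$ has an exponential moment; for each $u\in D$, $u\cdot Y$ is a Lévy process without Gaussian part.*
2. *$K$ carries no nonzero balanced field with an exponential moment.*

*If $K\subset\mathbb R_+^d$, the equivalence remains true when statement 1 is restricted to processes with nondecreasing components.*

When these conditions hold, we say that *the projection test is valid on $K$*.

**Theorem 5.2.** *Let $X$ be a Lévy process in $\mathbb R^d$.*

(a) *If $\operatorname{rank}A\ge2$, or if $\nu$ dominates a nonzero balanced field, then $X$ is not determined by its projections.*

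(b) *Let $\operatorname{rank}A\le1$ and let $\nu$ have an exponential moment. If no nonzero balanced field with an exponential moment is absolutely continuous with respect to $\nu$, then $X$ is determined by its projections.*

(c) *Let $\nu$ be finite with bounded support. Then $X$ is determined by its projections if and only if $\operatorname{rank}A\le1$ and $\nu$ dominates no nonzero balanced field.*

**Examples.**

1. By Proposition 2.3, the test is valid on Borel sets of length zero and on finite unions of rays from the origin. In the plane it is valid on every Jordan arc and every totally disconnected compact set. These sets may have positive area.

2. *On a compact planar set $K$ of finite length, the test is valid if and only if $\mathbb R^2\setminus K$ is connected.* Sufficiency follows from Proposition 2.3. If the complement has a bounded component $\Omega$, then $\partial\Omega\subset K$ has finite length. An open set whose boundary has finite length has finite perimeter (Ambrosio, Fusco and Pallara (2000), Proposition 3.62). So (3) with $\varphi=1_\Omega$ is a nonzero balanced field on $K$.

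3. Let $X$ be compound Poisson with jumps on a rectifiable Jordan curve $\Gamma\subset\mathbb R^2$. Let $w$ be the density of the absolutely continuous part of $\nu$ with respect to arc length. By Theorem 5.2(c) and Proposition 2.4, *$X$ fails to be determined by its projections if and only if*
$$w(x)\ge c\prod_{j=1}^m|x-a_j|\quad\text{for almost every }x\in\Gamma,$$
*for some $c>0$, $m\ge0$ and $a_1,\dots,a_m\in\Gamma$.* For instance, take a circle in the open positive quadrant and a point $a$ on it. The subordinator with $w=|x-a|^m$ is not determined by its projections for any $m$, while the one with $w=e^{-1/|x-a|}$ is.

*Proof of Theorem 5.2.* Part (a) follows from Hardin's example and Corollary 4.2. It also gives necessity in (c). For the two remaining implications we first prove the following property.

> **(P)** If $Y$ has the projections of a Lévy process with Lévy measure $\nu$, then $N_Y$ is a Poisson random measure with intensity $ds\,\nu(dx)$.

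In Steps 1 and 2, $X$ denotes any such Lévy process.

*Step 1: property (P) under the assumptions of (b).* Let $I$ be a bounded interval, $B$ a Borel set at positive distance from the origin, and $p\ge2$ an integer. For a path $y$, put
$$N_{I,B}(y)=\#\{s\in I:\Delta y(s)\in B\},\qquad S_{I,p,u}(y)=\sum_{s\in I}(u\cdot\Delta y(s))^p.$$

For both $y=X$ and $y=Y$, the variables $N_{I,B}$ and $\sum_{s\in I}|\Delta y(s)|^p$ have moments of all orders. Moreover,
$$\sum_{s\in I}|\Delta y(s)|^2e^{\delta|\Delta y(s)|}\in L^2\quad\text{for small }\delta>0. \tag{10}$$
Indeed, since $|x|\le\sqrt d\max_i|x_i|$, each variable is bounded by a sum of $d$ similar functionals of single coordinates. Each of these has the same law for $Y$ as for $X$. For $X$, the required moments follow from the exponential moment of $\nu$.

We prove by induction on $k$ that
$$\mathbb EV_u(Y)=\mathbb EV_u(X)\quad\text{for all }u,\qquad\text{where}\quad V_u=\prod_{i=1}^kN_{I_i,B_i}\prod_{j=1}^lS_{I_j',p_j,u}. \tag{11}$$
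Here $l\ge0$, the intervals, the sets and the exponents $p_j\ge2$ are arbitrary. For $k=0$, the variable $V_u(y)$ is a functional of $u\cdot y$, so (11) holds.

Assume (11) for $k$. Fix such a product $V_u$ and a bounded interval $I$. For Borel sets $C$, define
$$g[u](C)=\mathbb E\Bigl[V_u(Y)\sum_{s\in I}(u\cdot\Delta Y(s))^21_C(\Delta Y(s))\Bigr]-\mathbb E\Bigl[V_u(X)\sum_{s\in I}(u\cdot\Delta X(s))^21_C(\Delta X(s))\Bigr].$$
This is a homogeneous polynomial in $u$, so it defines a field $g$ of order $2+\sum_jp_j$. By (10) and the Cauchy–Schwarz inequality, $g$ is finite and has an exponential moment. By Lemma 3.3, it is absolutely continuous with respect to $\nu$. For every $p\ge0$, the induction hypothesis gives
$$\int(u\cdot x)^pg[u](dx)=\mathbb E(V_uS_{I,p+2,u})(Y)-\mathbb E(V_uS_{I,p+2,u})(X)=0.$$
By Lemma 2.2 the field $g$ is balanced, and therefore $g=0$.

By Fubini's theorem, $\nu(u^\perp)=0$ for Lebesgue-almost every $u$. For these $u$, integrate $(u\cdot x)^{-2}1_B(x)$ against the two terms of $g[u]$. This is allowed because $|V_u|N_{I,B}$ is integrable for both processes. We obtain
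$$\mathbb E(V_uN_{I,B})(Y)=\mathbb E(V_uN_{I,B})(X).$$
Both sides are polynomials in $u$, so the identity holds for all $u$. This completes the induction.

Taking $l=0$ in (11), we see that the counts $N_{I,B}$ have the same mixed moments for $Y$ and $X$. Finite families of Poisson counts have exponential moments and are determined by their mixed moments. This proves (P).

*Step 2: property (P) under the conditions in (c).* The case $\nu=0$ follows from Lemma 3.3, so let $\nu\ne0$. By the same lemma, $Y$ has finitely many jumps on bounded intervals, and for almost every $u$ it almost surely has no jump orthogonal to $u$.

Denote the successive jump times and sizes by $\tau_i$ and $J_i$. The sequence $(\tau_i,u\cdot J_i)_{i\ge1}$ has the same law for $Y$ and $X$ for almost every $u$, and hence for all $u$ by continuity. By the Cramér–Wold theorem, each $J_i$ has law $\nu/\nu(\mathbb R^d)$ for both processes.

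Fix $l$ and a bounded Borel function $\psi$. We show by induction on $k\le l$ that
$$\psi(\tau_1,\dots,\tau_l)\prod_{i\le k}1_{B_i}(J_i)\prod_{k<j\le l}(u\cdot J_j)^{p_j} \tag{12}$$
has the same expectation for $Y$ and $X$, for all $u$, all Borel sets $B_i$ and all integers $p_j\ge0$. The case $k=0$ has just been proved.

For the induction step, replace the factor with $j=k+1$ in (12) by $1_C(J_{k+1})$. Let $g[u](C)$ be the difference of the two expectations. The jumps are bounded, so the coefficients of the other factors are bounded, and $\nu$ dominates the field $g$. The induction hypothesis gives (4) for $g$. Hence $g$ is balanced and so vanishes, which is the claim for $k+1$. The case $k=l$, for all $l$, proves (P).

*Step 3: the continuous part.* Assume (P) and $\operatorname{rank}A\le1$. Write
$$X(s)=\gamma s+eB(s)+M(s),$$
where $e\in\mathbb R^d$, $B$ is a Brownian motion and $M$ is the compensated sum of all jumps. Let $Y$ have the projections of $X$. By (P), the compensated sum $M'$ of the jumps of $Y$ is well defined.

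For each $u$, the process $u\cdot M'$ is the compensated sum of the jumps of $u\cdot Y$. Therefore
$$\bigl(u\cdot M',\,u\cdot(Y-M')\bigr)\overset{\mathcal L}{=}\bigl(u\cdot M,\,u\cdot(X-M)\bigr). \tag{13}$$
If $e=0$, this gives $Y(s)=\gamma s+M'(s)$, and we are done.

Otherwise, (13) for $u\perp e$ gives $Y(s)=\gamma s+eB'(s)+M'(s)$ with a scalar process $B'$. For $u\cdot e\ne0$, it shows that $B'$ is a Brownian motion independent of $u\cdot M'$. By continuity, this independence holds for each $u$.

Now condition on any event of positive probability in $\sigma(B')$. Under the conditional law, $M'$ still has the projections of $M$. By (P), its jump measure $N_Y$ is still Poisson with intensity $ds\,\nu(dx)$. Thus $N_Y$ is independent of $B'$, and $Y\overset{\mathcal L}{=}X$. ∎

*Proof of Theorem 5.1.* Assume statement 2, and let $Y$ have the three listed properties. By Lemma 3.2, it has the projections of a Lévy process $X$ with an exponential moment. The quadratic form $u\cdot Au$ vanishes on $D$, so $A=0$. By Lemma 3.3, $\nu$ is carried by $K$. Theorem 5.2(b) now gives $Y\overset{\mathcal L}{=}X$.

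Conversely, let $K$ carry a nonzero balanced field $f$ with an exponential moment. Apply Corollary 4.2 to the compound Poisson process with Lévy measure $|f|$. The resulting process contradicts statement 1. Its components are nondecreasing if $K\subset\mathbb R^d_+$. ∎

**Remark 5.3.** The order of the fields in Theorem 5.2(c) cannot be bounded, even for bivariate subordinators. For $w=|x-a|^m$ on a circle, Proposition 2.4 shows that the smallest order of a nonzero dominated balanced field is exactly $m+1$.

**Remark 5.4.** For finite $\nu$, the Hahn–Banach theorem turns the condition on fields in Theorem 5.2(c) into an approximation property. For every $n$, the families $(\partial^\alpha\varphi)_{|\alpha|=n}$ with $\varphi\in C_c^\infty$ must be dense in the corresponding vector-valued space $L^1(\nu)$.

## 6. Application to time-changed models

### 6.1. Portfolios and clocks

Consider (1) with independent Brownian motions $W_1,W_2$. Let the clock $T$ be independent of $(W_1,W_2)$ and have nondecreasing components. We do not assume that it is a Lévy process. For increments over successive intervals,
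$$\mathbb E\exp\Bigl(i\sum_j\xi_j\cdot\Delta_jX\Bigr)=\mathbb E\exp\Bigl(-\tfrac12\sum_j\bigl(\xi_{j1}^2\Delta_jT_1+\xi_{j2}^2\Delta_jT_2\bigr)\Bigr). \tag{14}$$
By uniqueness of Laplace transforms, $X$ is a Lévy process exactly when $T$ is a subordinator. Similarly, $u\cdot X$ is a Lévy process exactly when $u_1^2T_1+u_2^2T_2$ is a subordinator. Theorem 5.1 therefore gives the following answer to the question of the introduction.

**Corollary 6.1.** *For a Borel set $K\subset\mathbb R_+^2$, the following are equivalent.*

1. *For every clock with jumps in $K$ and an exponential moment at time one, the process (1) is a Lévy process as soon as $u\cdot X$ is one for infinitely many pairwise non-parallel $u\in\mathbb R_+^2$.*
2. *$K$ carries no nonzero balanced field with an exponential moment.*

### 6.2. Two families of clocks

*Clayton-dependent clocks.* Let $T$ be a subordinator whose Lévy measure is at least a positive multiple of area on some disc. This holds for a Clayton Lévy copula with positive continuous marginal Lévy densities. It includes the compound Poisson model with exponential jumps fitted by Panov and Sirotkin.

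Such a Lévy measure dominates the field (3) for a smooth $\varphi$ supported in the disc. Given $m$, Corollary 4.2 provides a clock $T'$ that is not a subordinator, although all nonnegative combinations of its components are. Let $X'$ be the process (1) with this clock. By (14), $X'$ has stationary increments, the same law of every portfolio process as $X$, and the same joint laws at any $m$ times. Yet $X'$ is not a Lévy process. Hence Theorem 4.2 of Panov and Sirotkin, which asserts the Lévy property of (1), fails under the weakened hypothesis even with these additional requirements.

*Clocks with a common factor.* Let $T=(S_1+S_3,\,S_2+S_3)$ with independent subordinators $S_i$, as in Semeraro (2008). The jumps lie on three rays, so Proposition 2.3 and Theorem 5.1 apply. For clocks with jumps on these rays and an exponential moment, any infinite set of directions is a valid test.

No finite set $D$ is valid. To see this, take gamma subordinators $S_i$. For each $u\in D$ there is a nonzero finite signed measure $\sigma_u$, with $|\sigma_u|$ bounded by the Lévy measure, whose image under $\pi_u$ is zero:

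- If $u$ is orthogonal to one of the rays, take a measure of total mass zero on that ray.
- Otherwise $\pi_u$ maps two of the rays onto the same half-line. Take the difference of two small uniform measures with the same image, placed on segments of these rays away from the origin.

Now apply Theorem 4.1 with $\lambda=|D|^{-1}\sum_{u\in D}|\sigma_u|$ and $G\lambda^{\otimes|D|}=\bigotimes_{u\in D}\sigma_u$. It gives a non-Lévy clock with jumps on the same three rays and an exponential moment, which passes every test in $D$.

### 6.3. Further research

Theorem 5.1 is exact for sets of jumps, with finite or infinite activity. For a single Lévy measure that is infinite or has unbounded support, Theorem 5.2 leaves a gap between domination and absolute continuity. Example 3 shows that these two conditions differ already on a circle. We also do not know the exact criterion without exponential moments. Corollary 4.2 still supplies counterexamples in that setting, including stable clocks with a Clayton Lévy copula, but our proof of sufficiency relies on moments.

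## References

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

Barański, K., Gutman, Y. and Śpiewak, A. (2020). A probabilistic Takens theorem. *Nonlinearity* **33**, 4940–4966.

Barndorff-Nielsen, O. E., Pedersen, J. and Sato, K. (2001). Multivariate subordination, self-decomposability and stability. *Adv. Appl. Probab.* **33**, 160–187.

Berger, D. and Lindner, A. (2020). A Cramér–Wold device for infinite divisibility of $\mathbb Z^d$-valued distributions. arXiv:2011.08530.

Buchmann, B. and Lu, K. W. (2020). Necessity of weak subordination for some strongly subordinated Lévy processes. arXiv:2011.14534.

Cramér, H. and Wold, H. (1936). Some theorems on distribution functions. *J. London Math. Soc.* **11**, 290–294.

Föllmer, H., Wu, C.-T. and Yor, M. (2000). On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 447–487.

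Hardin, C. D. (1985). A spurious Brownian motion. *Proc. Amer. Math. Soc.* **93**, 350.

Jacod, J. (1975). Two dependent Poisson processes whose sum is still a Poisson process. *J. Appl. Probab.* **12**, 170–172.

Panov, V. and Sirotkin, I. (2015). Series representations for bivariate time-changed Lévy models. arXiv:1503.02214.

Rényi, A. (1952). On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **3**, 131–142.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

Semeraro, P. (2008). A multivariate variance gamma model for financial applications. *Int. J. Theor. Appl. Finance* **11**, 1–18.

Sharafutdinov, V. A. (1994). *Integral Geometry of Tensor Fields.* VSP.

Szász, D. (1970). Once more on the Poisson process. *Studia Sci. Math. Hungar.* **5**, 441–444.
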